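# AN EXACT UPPER CLASS TEST FOR EMPIRICAL PROCESSES AND SUMS OF RANDOM VECTORS

Claude

*Autonomous unpublished manuscript*

Let $\|S_n\|$ be the supremum of $|f(X_1)+\cdots+f(X_n)|$ over a countable class of functions with finite envelope, the $X_i$ being i.i.d. Norms of sums in a separable Banach space have this form. Suppose that $a_n/n^\gamma$ is nondecreasing for some $\gamma>0$ and that $\|S_n\|/a_n\to0$ in probability. We give a series whose convergence or divergence decides whether $P(\|S_n\|>a_n\text{ i.o.})$ is 0 or 1. Each term involves a single sample size. No moment, entropy or smoothness condition is imposed.

The divergence half rests on a criterion that is valid for every symmetric statistic of an i.i.d. sample.

For classes of Vapnik–Červonenkis type and $\gamma=\frac12$, the test is expressed through the tail of the envelope and a Gaussian tail. On the line it becomes an explicit Kolmogorov–Erdős–Feller test for every nondegenerate law, provided that $a_n/n^{1/2}\nearrow\infty$ and the truncated mean is $o(a_n/n)$.

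*AMS 2020 subject classifications.* Primary 60F15; Secondary 60B12, 62G30.

*Key words and phrases.* Upper class sequences, integral test, empirical process, Banach space, symmetric statistics.

## 1. Introduction and statement of the theorems

Let $X,X_1,X_2,\dots$ be i.i.d. with values in a measurable space. Let $\mathcal F$ be a countable class of measurable real functions whose envelope $F\equiv\sup_{f\in\mathcal F}|f|$ is finite. Put
$$S_n(f)\equiv\sum_{i=1}^nf(X_i),\qquad \|S_n\|\equiv\sup_{f\in\mathcal F}|S_n(f)|,\qquad M_n\equiv\max_{i\le n}F(X_i).$$
For vectors in a separable Banach space, a countable norming set of linear functionals gives the norm of the sum, and $F(X)=\|X\|$. A positive sequence $a_n$ is *upper class* if $P(\|S_n\|>a_n\text{ i.o.})=0$. Otherwise this probability is 1, by the Hewitt–Savage law. The symbol $\nearrow$ means nondecreasing.

Shorack and Wellner (1978) found the upper classes for the ratio of the uniform empirical df to the true df, and for the reciprocal ratio. If $p_n$ is the probability of a crossing at stage $n$, their first series is $\sum p_n/n$. In the critical range their second has terms of order $n^{-1}p_n\log(1/p_n)$, as does Kolmogorov's series for coin tossing. We show that for $\|S_n\|$ one series of each kind suffices, under the sole assumption that
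$$a_n/n^\gamma\nearrow\ \text{ for some }\gamma>0,\qquad\text{and}\qquad\|S_n\|/a_n\to0\ \text{ in probability}.\tag{1}$$

Exact tests have been known in particular settings. For real sums see Erdős (1942) and Feller (1946a) when the variance is finite, and Feller (1946b) when the largest term dominates. For Kolmogorov's statistic see Chung (1949), and Adler and Brown (1986) in several dimensions. Einmahl (1991) treats square integrable vectors in Hilbert space.

In general Banach spaces, the closest results are the law of the iterated logarithm in Ledoux and Talagrand (1991, Chapter 8) and its extension to infinite variance by Einmahl and Li (2008). Under assumptions like (1) these evaluate $\limsup\|S_n\|/a_n$. They do not decide whether $a_n$ is upper class when that value is 1, and we know of no earlier test that does so in this generality.

Let $\psi(p)\equiv p\log(e/p)$, with $\psi(0)=0$. This function is increasing and concave on $[0,1]$.

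**THEOREM 1.** *Suppose (1) holds, and let $q_n\equiv P(\|S_n\|>a_n,\ M_n\le a_n/2)$. Then $P(\|S_n\|>a_n\text{ i.o.})$ equals 0 or 1 according as*
$$\sum_{n=1}^\infty P(F(X)>a_n)+\sum_{n=1}^\infty\frac{\psi(q_n)}n\tag{2}$$
*is finite or infinite.*

Note that for uniform $X$, the functions $1_{[0,t]}/t$ with $t$ rational and $a_n=n\lambda_n$, the first series in (2) is Shorack and Wellner's $\sum1/(n\lambda_n)$. (Their theorem needs only $a_n\nearrow$.) Here $p_n=1/\lambda_n$, so the upper class sequence $\lambda_n=\log n\,(\log\log n)^2$ shows that the restriction on $M_n$ cannot be removed from $q_n$.

When the envelope is square integrable the test takes the classical shape. Series of this form were studied for real sums by Davis (1968).

**THEOREM 2.** *Suppose $Ef(X)=0$ for all $f\in\mathcal F$ and $0<EF(X)^2<\infty$. Let $0<\lambda_n\nearrow$, and suppose $\|S_n\|/(\lambda_nn^{1/2})\to0$ in probability. Then $P(\|S_n\|>\lambda_nn^{1/2}\text{ i.o.})$ equals 0 or 1 according as*
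$$\sum_{n=1}^\infty\frac{\lambda_n^2}n\,P(\|S_n\|>\lambda_nn^{1/2})$$
*converges or diverges.*

Theorem 2 applies to every countable centered Donsker class with $0<EF(X)^2<\infty$, whenever $\lambda_n\nearrow\infty$. No rate in the central limit theorem is needed.

The two kinds of series have a common source. Call $A_n$ a *symmetric event* if $A_n=[(X_1,\dots,X_n)\in C_n]$, where $C_n$ is measurable and invariant under permutations of the coordinates. Let $(X_i')$ be an independent copy of $(X_i)$. A *half-sample* is formed by choosing one member of each pair $(X_i,X_i')$, $i\le n$. Let $\pi_n$ be the proportion of the $2^n$ half-samples that lie in $C_n$, and put
$$J_n\equiv E\psi(\pi_n).$$

**THEOREM 3.** (i) *For arbitrary symmetric events $A_n$ and every $m\ge1$,*
$$P\Big(\bigcup_{n\ge m}A_n\Big)\ge\min\Big\{\frac12,\ \frac1{24}\sum_{n\ge m}\frac{J_n}{n+1}\Big\}.\tag{3}$$
*Hence $\sum J_n/n=\infty$ implies $P(A_n\text{ i.o.})=1$.*

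(ii) *If (1) holds and $A_n=[\|S_n\|>a_n]$, then $\sum J_n/n<\infty$ implies $P(A_n\text{ i.o.})=0$.*

Note that $p_n\le J_n\le\psi(p_n)$, where $p_n=P(A_n)=E\pi_n$. An event caused by one extreme observation occurs in half of the half-samples, and then $J_n$ is of the order of the lower bound. An event that needs the cooperation of the whole sample occurs in very few of them, and this produces the logarithm. Part (i) requires no relation between the events for different $n$.

Section 3 replaces $q_n$ by a Gaussian probability for classes of Vapnik–Červonenkis type, and gives the explicit test on the line.

## 2. Proofs

We may assume that $\mathcal F=-\mathcal F$ and $P(F(X)>0)>0$. We write LT for Ledoux and Talagrand (1991). Three known bounds will be used.

Let $\mathcal H=-\mathcal H$ be a countable class with $|h|\le b$ and $n\operatorname{Var}h(X)\le v$ for all $h\in\mathcal H$. Put $Z_k\equiv\sup_h\sum_{i\le k}h(X_i)$, and suppose $EZ_n\le\mu$. Bousquet's (2002) form of Talagrand's inequality, applied to the centered functions, gives
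$$P(Z_n>3\mu+x)\le\exp\Big(-\frac{x^2}{2v+16b\mu+2bx}\Big)\qquad\text{for }x>0.\tag{4}$$
Hoffmann-Jørgensen's inequality (LT, Proposition 6.8) gives
$$E\max_{k\le n}Z_k^2\le32(b^2+t^2)\qquad\text{whenever }P\big(\max_{k\le n}Z_k>t\big)\le1/32.\tag{5}$$
Finally, let $T_n$ be a sum of independent centered real variables bounded by $b_n$, with variance $v_n$. If $v_n\to0$, $b_n/v_n\to0$ and $x_n\to1$, Kolmogorov's lower bound (LT, Lemma 8.1) gives
$$P(T_n>x_n)\ge\exp\big(-(1+o(1))/(2v_n)\big).\tag{6}$$

**PROOF OF THEOREM 3(i).** We bound the energy of a hitting probability, as in potential theory. We then pass from energy to measure by a logarithmic Sobolev inequality; for that idea compare Barthe and Roberto (2003).

For a function $u$ of $(X_1,\dots,X_n)$, let $u^{(i)}$ be its value when $X_i$ is replaced by $X_i'$, and put
$$\mathcal E(u)\equiv\tfrac12\sum_{i=1}^nE(u-u^{(i)})^2.$$
Efron and Stein (1981) showed that $\operatorname{Var}u\le\mathcal E(u)$ for symmetric $u$.

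Suppose $\alpha\equiv P(\bigcup_{n\ge m}A_n)\le\frac12$. For $n\ge m$ let $B_n\equiv A_m\cup\cdots\cup A_n$, and let $u_n$ be the average of $1_{B_n}$ over all permutations of $X_1,\dots,X_n$. Then $0\le u_n\le1$, $u_n=1$ on $C_n$, and $Eu_n=P(B_n)\le\frac12$.

Let $w_{n+1}$ be the average of $1_{B_n}$ over all permutations of $X_1,\dots,X_{n+1}$. It is the mean of the $n+1$ values of $u_n$ obtained by omitting one observation. Thus
$$Ew_{n+1}^2=\frac{Eu_n^2+nE(u_nu_n^{(1)})}{n+1}=Eu_n^2-\frac{\mathcal E(u_n)}{n+1}.$$
Since $0\le w_{n+1}\le u_{n+1}\le1$, we also have $Eu_{n+1}^2-Ew_{n+1}^2\le2\{P(B_{n+1})-P(B_n)\}$. Hence
$$\frac{\mathcal E(u_n)}{n+1}\le Eu_n^2-Eu_{n+1}^2+2\{P(B_{n+1})-P(B_n)\}.$$
Summing, and using $Eu_m^2\le P(B_m)$, gives
$$\sum_{n\ge m}\mathcal E(u_n)/(n+1)\le2\alpha.\tag{7}$$

Put $g\equiv(2u_n-1)^+$. Then $g=1$ on $C_n$ and $\mathcal E(g)\le4\mathcal E(u_n)$. Since $Eu_n\le\frac12$, also $Eg^2\le4\operatorname{Var}u_n\le4\mathcal E(u_n)$.

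Fix the pairs $(X_i,X_i')$, and regard $g$ as a function on the cube of half-samples. Let $E_*$ denote the uniform average on this cube, and put $\operatorname{Ent}g^2\equiv E_*(g^2\log g^2)-E_*g^2\log E_*g^2$. The inequality of Gross (1975) states that $\operatorname{Ent}g^2\le\frac12\sum_iE_*(\Delta_ig)^2$, where $\Delta_ig$ is the change caused by reversing the $i$th choice. Therefore $E\operatorname{Ent}g^2\le\mathcal E(g)$.

For every $h$, Jensen's inequality gives $E_*(g^2h)\le\operatorname{Ent}g^2+E_*g^2\log E_*e^h$. When $\pi_n>0$ take $h=1_{C_n}\log(1/\pi_n)$, for which $E_*e^h\le2$. As $\pi_n\le E_*g^2$, we obtain
$$\psi(\pi_n)\le\operatorname{Ent}g^2+2E_*g^2,$$
and this is trivial when $\pi_n=0$. Thus $J_n\le12\mathcal E(u_n)$, and (7) yields (3).

If the series diverges, (3) gives $P(A_n\text{ i.o.})\ge\frac12$. The Hewitt–Savage law completes the proof. □

From now on assume (1), and let $A_n\equiv[\|S_n\|>a_n]$. Since $a_n\nearrow\infty$, we have $\max_{k\le n}P(\|S_k\|>\eta a_n)\to0$ for every $\eta>0$. Ottaviani's inequality, applied to four stretches of length $n$, gives
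$$\max_{k\le4n}\|S_k\|/a_n\to0\qquad\text{in probability}.\tag{8}$$
Given $b=b_n$, write $\bar f\equiv f1_{[F\le ba_n]}$ and $\bar S_k(f)\equiv\sum_{i\le k}\bar f(X_i)$. By (5) and (8), along any sequence of values of $n$,
$$b\to0\ \text{ and }\ nP(F(X)>ba_n)\to0\quad\text{imply}\quad E\max_{k\le4n}\|\bar S_k\|^2=o(a_n^2).\tag{9}$$

Next put $s\equiv1+1/\gamma$ and $r_n\equiv nE\min\{1,F(X)/a_n\}^s$. By Markov's inequality,
$$nP(F(X)>ba_n)\le b^{-s}r_n\qquad\text{for }0<b\le1.\tag{10}$$
Let $\nu$ be the least $n\ge1$ with $F(X)\le a_n$. The first series in (2) equals $E\nu-1$. Moreover
$$\sum_n\min\{1,F(X)/a_n\}^s\le\nu+\sum_{n>\nu}(\nu/n)^{1+\gamma}\le s\nu.$$
Since $r_n/n$ is nonincreasing, it follows that
$$E\nu<\infty\quad\text{implies}\quad\sum_nr_n/n<\infty,\quad\sum_jr_{2^j}<\infty\quad\text{and}\quad r_n\to0.\tag{11}$$

The following lemma shows that, unless $\psi(q_n)\le r_n$, the probability $q_n$ is produced by small summands alone. Truncation well below $a_n$ goes back to Feller (1946a). Here the level is chosen from $q_n$ itself.

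Suppose $E\nu<\infty$. For large $n$ define $\ell=\ell_n$ by
$$\psi(e^{-\ell})=\max\{\psi(q_n),r_n\}.\tag{12}$$
Then $\ell\to\infty$, $q_n\le e^{-\ell}$ and $r_n\le(1+\ell)e^{-\ell}$. Fix $\kappa\ge2$, truncate with $b\equiv\ell^{-\kappa}$, and put
$$v\equiv na_n^{-2}\sup_f\operatorname{Var}\bar f(X),\qquad\bar p\equiv P(\|\bar S_n\|>a_n),\qquad\tilde p\equiv P(A_n,\ M_n\le ba_n).$$
By (10),
$$\theta\equiv nP(F(X)>ba_n)\le e^{-\ell+o(\ell)}.\tag{13}$$

**LEMMA.** *Suppose (1) holds and $E\nu<\infty$.*

(a) *The numbers $q_n$, $\bar p$ and $\tilde p$ differ by $o(e^{-\ell})$.*

(b) *As $n\to\infty$ through values with $\psi(q_n)>r_n$, we have $2v\ell\to1$ and $J_n\ge(\frac13-o(1))\psi(q_n)$.*

**PROOF.** For each $n$ choose units so that $a_n=1$. By (9) and (13), $\max_{k\le n}E\|\bar S_k\|^2\to0$. In particular $v\to0$ and $\sup_f|E\bar S_n(f)|\to0$.

We first show that $\limsup2v\ell\le1$. Otherwise there are $\eta>0$ and, along a subsequence, functions $f=f_n$ with $n\operatorname{Var}\bar f(X)\ge(1+2\eta)/(2\ell)$. As $b\ell\to0$, (6) gives $\bar p\ge e^{-\ell/(1+\eta)}$ for large $n$. This contradicts $\bar p\le q_n+\theta\le e^{-\ell+o(\ell)}$.

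Now (4) gives, for fixed $t>0$ and uniformly in $k\le n$,
$$P(\|\bar S_k\|>t)\le\exp\Big(-\frac{t^2-o(1)}{2v+O(b)}\Big)\le e^{-t^2\ell+o(\ell)}.\tag{14}$$

(a) For large $n$ both $q_n$ and $\bar p$ are at least $\tilde p$. If $\|S_n\|>1$ and $b<F(X_i)\le\frac12$, then the sum of the other $n-1$ terms has norm greater than $\frac12$. By independence,
$$q_n-\tilde p\le\theta P(\|S_{n-1}\|>\tfrac12)\le\theta\{\theta+P(\|\bar S_{n-1}\|>\tfrac12)\}.$$
Similarly $\bar p-\tilde p\le\theta P(\|\bar S_{n-1}\|>1)$. By (13) and (14), both differences are at most $e^{-5\ell/4+o(\ell)}$.

(b) Here $q_n=e^{-\ell}$, so $\bar p\sim\tilde p\sim e^{-\ell}$. The first inequality of (14), with $t=1$, gives $\liminf2v\ell\ge1$. Thus $2v\ell\to1$.

Let $\tilde\pi\le\pi_n$ be the proportion of half-samples for which the event defining $\tilde p$ occurs. Then $E\tilde\pi=\tilde p$. Also $E\tilde\pi^2$ is the probability that this event occurs for both of two independently chosen half-samples $(U_i)$ and $(V_i)$.

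The pairs $(U_i,V_i)$ are i.i.d. With probability $\frac12$ the two members are the same observation, and otherwise they are independent. Hence
$$n\operatorname{Var}\{\bar f(U_1)+\bar g(V_1)\}\le3v\qquad\text{for all }f,g\in\mathcal F.$$
When both events occur, $\sup_{f,g}\sum_i\{\bar f(U_i)+\bar g(V_i)\}>2$. This supremum has mean $o(1)$, so (4) gives
$$E\tilde\pi^2\le\exp\Big(-\frac{4-o(1)}{6v+O(b)}\Big)=e^{-4\ell/3+o(\ell)}.$$
By Jensen's inequality for the probability measure $\tilde\pi\,dP/\tilde p$,
$$J_n\ge E\psi(\tilde\pi)\ge\tilde p\log\frac{e\tilde p}{E\tilde\pi^2}\ge\big(\tfrac13-o(1)\big)\ell e^{-\ell}.\qquad\square$$

**PROOF OF THEOREMS 1 AND 3(ii).** By Theorem 3(i), if $a_n$ is upper class then $\sum J_n/n<\infty$. We show that $\sum J_n/n<\infty$ makes (2) finite, and that finiteness of (2) makes $a_n$ upper class.

*Suppose $\sum J_n/n<\infty$.* For $i\le n$ consider the event that $F(X_i)>2a_n$, that $F(X_k)\le2a_n$ for all other $k\le n$, and that the sum of these other terms has norm at most $a_n$. These $n$ events are disjoint subsets of $A_n$. By (8), each has probability $(1-o(1))P(F(X)>2a_n)$.

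Since $P(A_n)\le J_n$, it follows that $\sum P(F(X)>2a_n)<\infty$. Now $a_{cn}\ge2a_n$ for any integer $c\ge2^{1/\gamma}$, so the first series in (2) converges by monotonicity. The lemma gives $\psi(q_n)\le4J_n+r_n$ for large $n$. By (11) the second series converges as well.

*Suppose (2) is finite.* Put
$$\beta_j\equiv P(A_n\text{ for some }2^j<n\le2^{j+1}).$$
It suffices to show that $\sum\beta_j<\infty$. The idea is that a crossing usually survives the deletion of any one of many blocks of observations.

Let $N\equiv2^j$ and $\rho\equiv\beta_j+\beta_{j+1}+r_N+j^{-2}$. By (8) and (11), $\rho\to0$. Let $L$ be the power of 2 with
$$288\log(1/\rho)\le L<576\log(1/\rho).$$
Then $L\to\infty$ and $L=O(\log j)$. All statements below are for large $j$, so that $m\equiv N/L$ is an integer.

Choose units so that $a_N=1$, and put $h\equiv\gamma/(12L)$. If $N\le n'\le n-m$ and $n\le4N$, then (1) gives
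$$a_n\ge a_{n'}\{1+\gamma\log(n/n')\}\ge a_{n'}+\gamma m/(4N)=a_{n'}+3h.\tag{15}$$
Truncate now with $b\equiv L^{-2}$. By (10), $NP(F(X)>b)\le L^{2s}\rho\to0$. So (9) gives $\mu\equiv\max_{k\le4N}E\|\bar S_k\|\to0$.

*Step 1.* With $M_0\equiv0$, we claim that
$$P(S_k(f)\le h,\ M_k\le b)\ge\tfrac13\qquad\text{for all }f\in\mathcal F\text{ and }0\le k\le3m.\tag{16}$$
Indeed, $|E\bar S_k(f)|\le k\mu/N\le h/2$. If $\operatorname{Var}\bar S_k(f)\le h^2/16$, Chebyshev's inequality gives $P(\bar S_k(f)\le h)\ge\frac34$. Otherwise the Berry–Esseen theorem gives $P(\bar S_k(f)\le h)\ge\frac12-8b/h$. Since $b/h\to0$ and $P(M_{3m}>b)\to0$, (16) follows.

*Step 2.* Let $t$ be one of the $2L$ numbers $2N+m,2N+2m,\dots,4N$. Define
$$D_t\equiv[\|S_n\|>a_n\text{ and }M_n\le\tfrac12\text{ for some }t-m<n\le t],$$
$$H_t\equiv[\|S_t\|>a_{t-m}-h,\ M_t\le\tfrac12].$$
On $D_t$ take the first such $n$, and then the first $f$, in a fixed enumeration, with $S_n(f)>a_n$. Conditionally on $X_1,\dots,X_n$, apply (16) to $-f$ and the next $t-n$ observations. This gives
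$$P(D_t)\le3P(H_t).\tag{17}$$

*Step 3.* Fix an integer $d$ with $2m<d\le3m$, and put $K\equiv L/2$. Then $Kd\le t$ and $t-d>N$. Let $Y_1,\dots,Y_K$ be the sums over the first $K$ consecutive blocks of $d$ observations. Let $\chi$ equal 1 on $(-\infty,h]$, equal 0 on $[2h,\infty)$, and be linear in between. Put
$$W\equiv\sup_f\Big\{\frac K3-\sum_{i=1}^K\chi(Y_i(f))\Big\},$$
and define $\bar W$ in the same way from the truncated block sums $\bar Y_i$.

By (16), $E\chi(\bar Y_i(f))\ge\frac13$. Symmetrization and the contraction principle (LT, Theorem 4.12), applied to $\chi-1$ with independent random signs $\varepsilon_i$, give
$$E\bar W\le\frac4h\,E\Big\|\sum_{i=1}^K\varepsilon_i\bar Y_i\Big\|\le\frac{8\mu}h=o(K).$$
The second inequality holds because, given the signs, the sum is a difference of two terms, each distributed as some $\bar S_k$ with $k\le4N$.

Also $EW\le E\bar W+KP(M_{4N}>b)$, so $EW\le K/12$. Changing one block changes $W$ by at most 1. The bounded differences inequality (McDiarmid (1989)) therefore gives
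$$P(W>K/6)\le\exp\{-2(K/12)^2/K\}=e^{-L/144}.$$

Suppose that $H_t$ occurs and $W\le K/6$. Choose $f$ with $S_t(f)>a_{t-m}-h$. At least $K/6$ of the blocks satisfy $Y_i(f)<2h$. For each of them, (15) gives
$$\|S_t-Y_i\|>a_{t-m}-3h\ge a_{t-d},$$
and the $t-d$ remaining observations have $F\le\frac12\le a_{t-d}/2$. For fixed $i$, the probability that the remaining observations have a sum of norm greater than $a_{t-d}$ and all have $F\le a_{t-d}/2$ is exactly $q_{t-d}$. Markov's inequality for the number of such $i$ yields
$$P(H_t)\le6q_{t-d}+e^{-L/144}.\tag{18}$$

*Step 4.* Average (18) over the $m$ values of $d$, use (17), and sum over $t$. The numbers $t-d$ are distinct and lie in $(N,4N]$. Hence
$$\beta_{j+1}\le P(M_{4N}>\tfrac12)+\frac{18L}N\sum_{N<n\le4N}q_n+6Le^{-L/144}.$$
The first term is at most $2^{s+2}r_N$, by (10). In the second, $q_n\le\beta_j+\beta_{j+1}\le\rho$, so that $Lq_n\le576\psi(q_n)$. The third is at most $6L\rho^2\le\rho/4$. Thus, with $C$ independent of $j$,
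$$\beta_{j+1}\le\frac{\beta_j+\beta_{j+1}}4+C\Big\{r_{2^j}+j^{-2}+\sum_{2^j<n\le2^{j+2}}\frac{\psi(q_n)}n\Big\}.$$
The expression in braces is summable in $j$, by (2) and (11). So $\beta_{j+1}$ is at most $\beta_j/3$ plus a summable sequence, and $\sum\beta_j<\infty$. The Borel–Cantelli lemma completes the proof. □

**PROOF OF THEOREM 2.** Here $a_n=\lambda_nn^{1/2}$, $\gamma=\frac12$, $s=3$ and $E\nu<\infty$. Writing $F$ for $F(X)$, monotonicity of $\lambda_n$ gives
$$\sum_{n<\nu}\lambda_n^2\le F^2\qquad\text{and}\qquad\sum_{n\ge\nu}\lambda_n^2(F/a_n)^3\le3F^3/a_\nu\le3F^2.$$
Therefore $\sum\lambda_n^2r_n/n<\infty$. By (10), $0\le P(A_n)-q_n\le8r_n$. It remains to compare $\sum\lambda_n^2q_n/n$ with $\sum\psi(q_n)/n$.

The indices with $\psi(q_n)\le r_n$ contribute a finite amount to both series. For the others, $\psi(q_n)=(1+\ell)q_n$ and $2v\ell\to1$.

Since $r_n\ge ca_n^{-3}$ for some $c>0$, (12) gives $\ell=O(\log a_n)$. Hence $ba_n\to\infty$, and so $v\lambda_n^2\to\sigma^2\equiv\sup_fEf(X)^2$, which is positive and finite. Thus $\psi(q_n)\sim\lambda_n^2q_n/(2\sigma^2)$ along these indices, and Theorem 1 applies. □

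**REMARK 1.** Theorem 3(i) is not confined to sums. Let $\xi_{nk}$ be the $k$th smallest of $n$ uniform observations, with $k$ fixed. For any $c_n\ge0$, it shows that
$$\sum n^{-1}c_n^ke^{-c_n}=\infty\quad\text{implies}\quad P(n\xi_{nk}>c_n\text{ i.o.})=1.$$
Under monotonicity conditions this is due to Robbins and Siegmund (1972), Frankel (1976), and Shorack and Wellner, who omit their proof and describe it as very long. The case $k=2$ is the divergence half of their second test.

To see it, take $A_n=[n\xi_{nk}>c_n]$ and $n$ large. Indices with $c_n>n^{1/2}$ contribute a finite sum, and $c_n<1$ gives $J_n\ge\frac14$. For the rest, let $R$ count the $i\le n$ with $X_i'\le c_n/n<X_i$. Then $E(R\mid A_n)\ge c_n/2$. A half-sample in $C_n$ contains fewer than $k$ of these $X_i'$, so $\pi_n\le2^k(3/4)^R$. Hence
$$J_n=E\{1_{A_n}\log(e/\pi_n)\}\ge P(A_n)\max\{1,\ \tfrac12c_n\log\tfrac43-k\log2\}.$$
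Since $P(A_n)\ge\binom n{k-1}(c_n/n)^{k-1}(1-c_n/n)^n$, this is at least $\delta_kc_n^ke^{-c_n}$ for some $\delta_k>0$.

**REMARK 2.** The second condition in (1) cannot simply be dropped. Take $f\equiv1$ and $a_n=\{n(4^j-\frac12)\}^{1/2}$ for $4^{j-1}<n\le4^j$. Then $S_n>a_n$ exactly when $n$ is a power of 4, yet (2) is finite.

## 3. The case of Vapnik–Červonenkis classes

A class with envelope $F$ is of *VC type* if there are constants $A,V\ge1$ with the following property. For $0<\epsilon\le1$ and every probability measure $Q$ with $0<\int F^2dQ<\infty$, at most $(A/\epsilon)^V$ balls of $L^2(Q)$ of radius $\epsilon(\int F^2dQ)^{1/2}$ cover the class.

Every VC subgraph class qualifies (van der Vaart and Wellner (1996), Theorem 2.6.7). This includes the classes that define norms on $\mathbb R^d$. It also includes weighted empirical df's in $\mathbb R^d$, for any df and any weight that leaves the envelope finite.

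Let $G_n$ be the Gaussian process on $\mathcal F$ with the same mean and covariance as $\sum_{i\le n}f(X_i)1_{[F(X_i)\le a_n]}$, and put $g_n\equiv P(\|G_n\|>a_n)$.

**THEOREM 4.** *Let $\mathcal F$ be of VC type, and suppose (1) holds with $\gamma=\frac12$. Then $P(\|S_n\|>a_n\text{ i.o.})$ equals 0 or 1 according as*
$$\sum_{n=1}^\infty P(F(X)>a_n)+\sum_{n=1}^\infty\frac{\psi(g_n)}n$$
*is finite or infinite.*

The approximation in the proof follows the scheme of Berthet and Mason (2006). It uses the following facts.

Let $B$ be the centered Gaussian process with covariance $\operatorname{Cov}(f(X),g(X))$. Let $\mathcal H$ be a countable class of VC type with an envelope $H\le b$, and suppose $nEh(X)^2\le\delta^2$ on $\mathcal H$. Put $\Lambda\equiv\log\{e+(nEH(X)^2)^{1/2}/\delta\}$. Then
$$E\sup_h\Big|\sum_{i\le n}\{h(X_i)-Eh(X)\}\Big|\le C(\delta\Lambda^{1/2}+b\Lambda),\qquad E\sup_h|n^{1/2}B(h)|\le C\delta\Lambda^{1/2},\tag{19}$$
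where $C$ depends only on $A$ and $V$. The first bound is Corollary 5.1 of Chernozhukov, Chetverikov and Kato (2014), and the second is Dudley's entropy bound. By Borell's inequality, the Gaussian supremum exceeds its mean by $x$ with probability at most $\exp(-x^2/2\delta^2)$.

Next let $T$ be a sum of independent centered vectors in $\mathbb R^D$, each of Euclidean length at most $\tau$. Let $T'$ be centered Gaussian with the same covariance. Zaitsev (1987) proved that, for Borel sets $U$ with $x$-neighborhoods $U^x$,
$$P(T\in U)\le P(T'\in U^x)+cD^{5/2}\exp\{-x/(cD^{5/2}\tau)\},\tag{20}$$
and likewise with $T$ and $T'$ interchanged. Here $c$ is an absolute constant.

**PROOF OF THEOREM 4.** By Theorem 1 we may assume $E\nu<\infty$. Use the notation of the lemma with $\kappa=12V+4$, in units where $a_n=1$. Realize $G_n(f)$ as $nEf_1(X)+n^{1/2}B(f_1)$, where $f_1\equiv f1_{[F\le1]}$. Define $\bar G$ in the same way from $\bar f$.

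Multiplication by a fixed indicator preserves VC type. The difference $G_n-\bar G$ is built from the functions $f1_{[b<F\le1]}$, and its mean is at most $\theta$ in absolute value. By (13), Borell's inequality and (19) with $\delta^2=\theta$,
$$P(\|G_n-\bar G\|>\ell^{-2})=O(e^{-2\ell}).$$

Since $\gamma=\frac12$, we have $nF(X)^2\le\nu$ on $[\nu\le n]$. So $nE\{F(X)^2;F(X)\le1\}\le E\nu$. Hence there are $D=O(\ell^{4V})$ members $f^1,\dots,f^D$ of $\mathcal F$, and for each $f$ an index $j(f)$, such that
$$nE\{\bar f(X)-\bar f^{j(f)}(X)\}^2\le\ell^{-8}.$$
These differences form a class of VC type with envelope $2F1_{[F\le b]}$. For this class both expectations in (19) are $O(\ell^{-3})$. By (4) and Borell's inequality, each of the two suprema exceeds $\ell^{-2}$ with probability $O(e^{-2\ell})$.

Outside these events, $\|\bar S_n\|$ and $\|\bar G\|$ are within $\ell^{-2}$ of $\phi(T)$ and $\phi(T')$ respectively. Here $T$ and $T'$ are the centered vectors of values at $f^1,\dots,f^D$, and
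$$\phi(z)\equiv\sup_f|E\bar S_n(f)+z_{j(f)}|$$
has Lipschitz constant 1. Apply (20) with $\tau=2bD^{1/2}$ and $x=\ell^{-2}$. By the choice of $\kappa$, its error is at most $e^{-c'\ell^2}$ for some $c'>0$ and large $n$. Altogether, with $\eta\equiv4\ell^{-2}$ and uniformly in $t$,
$$P(\|G_n\|>t+\eta)-O(e^{-2\ell})\le P(\|\bar S_n\|>t)\le P(\|G_n\|>t-\eta)+O(e^{-2\ell}).\tag{21}$$
In particular $P(\|G_n\|>\frac12)\to0$.

We claim that
$$P(\|G_n\|>1\pm\eta)=(1+o(1))g_n+O(e^{-2\ell}).\tag{22}$$
If $G_n$ is nonrandom, these probabilities and $g_n$ vanish for large $n$. Otherwise let $\Phi$ be the standard normal df and put $y(t)\equiv\Phi^{-1}(P(\|G_n\|\le t))$. This function is concave by Ehrhard's (1983) inequality, and $y(\frac12)\ge0$. Hence
$$(1-2\eta)y(1)\le y(1-\eta)\le y(1+\eta)\le(1+2\eta)y(1).$$
If $y(1)^2\le8\ell$, the normal tails at these points are asymptotically equal. If $y(1)^2>8\ell$, they are all $O(e^{-2\ell})$. This proves (22).

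By (21), (22) and part (a) of the lemma,
$$q_n=(1+o(1))g_n+o(e^{-\ell}).$$
Thus $g_n\le2e^{-\ell}$ for large $n$, and (12) gives $\psi(g_n)\le2\psi(q_n)+2r_n$. Conversely, if $\psi(q_n)>r_n$ then $q_n=e^{-\ell}\le2g_n$ for large $n$. So $\psi(q_n)\le2\psi(g_n)+r_n$. The result follows from (11) and Theorem 1. □

**COROLLARY.** *Let $X$ be any nondegenerate real random variable, let $S_n=X_1+\cdots+X_n$, and let $a_n/n^{1/2}\nearrow\infty$. Let $\mu_n$ and $\sigma_n^2$ be the mean and variance of $X1_{[|X|\le a_n]}$. Suppose $n\mu_n/a_n\to0$, as is automatic for symmetric $X$. For large $n$ put*
$$x_n\equiv\frac{a_n-n|\mu_n|}{\sigma_nn^{1/2}}.$$
*Then $P(|S_n|>a_n\text{ i.o.})$ equals 0 or 1 according as*
$$\sum_nP(|X|>a_n)+\sum_n\frac{x_n}n\,e^{-x_n^2/2}$$
*is finite or infinite.*

**PROOF.** Suppose the first series diverges. Then so does $\sum P(|X|>2a_n)$, because $2a_n\le a_{4n}$. Hence $|X_n|>2a_n$ i.o. almost surely, which forces $|S_n|>a_n$ i.o.

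Otherwise $E\nu<\infty$ and $nP(|X|>a_n)\to0$. With $\lambda_n\equiv a_n/n^{1/2}$, dominated convergence gives
$$n\sigma_n^2/a_n^2\le E\{\nu\lambda_\nu^2/\lambda_n^2;\ \nu\le n\}\to0.$$
So $x_n\to\infty$, and (1) holds by Chebyshev's inequality. Finally $1-\Phi(x_n)\le g_n\le2\{1-\Phi(x_n)\}$, so that $\psi(g_n)$ is of exact order $x_ne^{-x_n^2/2}$. Apply Theorem 4. □

Observations with different df's are not covered. Both the symmetrization in Theorem 3(i) and the deletion of blocks in Theorem 1 depend on exchangeability.
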